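# Sample Complexity of Robust Reinforcement Learning without Independence across State-Action Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

The first sample complexity bounds for robust Markov decision processes with a generative model were quadratic in the number of states. Later analyses removed the extra factor, using an assumption that the first proofs did not need: samples at different state-action pairs are independent. We show that this assumption cannot be dropped. Suppose only that each pair's own samples are i.i.d., and let $H$ be the effective horizon. On large state spaces, we determine the minimax number of samples per pair up to logarithms for total variation and chi-square uncertainty sets. It is $H^5/\epsilon^2$ for standard MDPs and for small total variation radii, and $H^5(1+c_rH)/\epsilon^2$ for chi-square radius $c_r$. The lower bounds hold for every algorithm. We also show that the plug-in algorithm is harmed by an ordinary simulator that merely draws extra samples at states it has not yet reached. For chi-square sets this costs up to the square root of the number of states, which is tight. For KL sets it can cost nearly the full number of states, and a small change to the algorithm removes that cost.

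## 1 Introduction

A policy trained in a simulator is deployed on a system that the simulator only approximates. A robust Markov decision process (RMDP) accounts for this by scoring each policy under the worst model in an uncertainty set around the simulator's nominal model (Iyengar, 2005; Nilim and El Ghaoui, 2005). When the nominal model is unknown, it must be estimated from samples.

Panaganti and Kalathil (2022) analyzed the direct approach, robust empirical value iteration (REVI). Let there be $S$ states and $A$ actions, and let $H=1/(1-\gamma)$ for discount factor $\gamma$. They proved that $\widetilde O(SH^4/\epsilon^2)$ samples per state-action pair suffice for a total variation (TV) set, and gave companion bounds for chi-square and KL sets. The TV bound exceeds the non-robust rate by factors $S$ and $H$. They traced these factors to a covering argument and asked whether they are inherent. Shi et al. (2023) removed both with a leave-one-out argument.

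The two proofs have different hypotheses. The covering argument treats one pair at a time and then takes a union bound. It remains valid when pairs share random seeds and, after one more union bound, when sample sizes depend on the data. The leave-one-out argument needs each pair's samples to be independent of all the others. We therefore ask: *How far can the bounds for REVI be improved if we assume only what their proofs use, namely that each pair's samples are i.i.d.?*

**Table 1.** Samples per pair, up to logarithms, for small enough $\epsilon$. Here $c_r$ is the radius and, in the TV column, $h\asymp\min\{H,1/c_r\}$. The lower bounds in the last row require $h$ and $H$ to exceed an absolute constant.

| | TV | Chi-square | Non-robust |
|---|---|---|---|
| Upper bound, any dependence (Panaganti and Kalathil) | $SH^4/\epsilon^2$ | $(1+c_r)SH^4/\epsilon^2$ | $SH^4/\epsilon^2$ |
| Minimax, independent pairs (known) | $H^2h/\epsilon^2$ | $c_rH^4/\epsilon^2$ for $c_r\ge1$ | $H^3/\epsilon^2$ |
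| **Minimax, any dependence, large $S$ (this work)** | $H^2h^3/\epsilon^2$ | $H^5(1+c_rH)/\epsilon^2$ | $H^5/\epsilon^2$ |

**Our contributions:**

(1) We prove the last row of Table 1. Under the hypotheses of the original proofs, no algorithm achieves the original TV or chi-square bound with the factor $S$ deleted. On large state spaces, REVI is already optimal.

(2) For chi-square sets with $c_r\ge1$, we reduce the factor $S$ to $\min\{H^2,\,1+\epsilon\sqrt S/H\}$. A simple two-round sampling rule shows that this is tight for REVI.

(3) For KL sets, the same rule can make REVI fail with $S$ samples per pair, in a regime where a variant with a clipped dual variable needs only $S^{o(1)}$.

### 1.1 Related Work

**Independent samples:** The non-robust rate $H^3/\epsilon^2$ is due to Azar et al. (2013), Sidford et al. (2018), Agarwal et al. (2020) and Li et al. (2020). Zurek and Chen (2026) determine it up to constants. Shi et al. (2023) give the robust rates in the second row of Table 1. For KL sets, Wang et al. (2026) give bounds in terms of the smallest nonzero transition probability.

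The closest upper bound to ours combines the value estimate of Azar et al. (2013) with the bound of Singh and Yee (1994) on greedy policies. This gives $H^5/\epsilon^2$ for standard MDPs. Agarwal et al. (2020) showed that the lost factor $H^2$ is an artifact of that analysis when pairs are independent. We show that it is unavoidable otherwise. Our matching upper bound extends the older argument to RMDPs, comparing nominal and worst-case variances as in Shi et al. (2023).

**Other related works:** Karabag and Topcu (2023) and Madhow et al. (2023) bound the error of policy evaluation from dependent or adaptively collected data. Our sampling model extends the latter's tape model by allowing dependent tapes. That extra correct data can harm an algorithm is a theme of semi-random models (Blum and Spencer, 1995). Bounding the KL dual variable from below appears in distributionally robust optimization (Qi et al., 2023).

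**Notations:** $\|\cdot\|$ is the sup norm. For a distribution $P$, we write $Pf$ for the mean of $f$, $\mathrm{sd}_P(f)$ for its standard deviation, and $\|f\|_P=(Pf^2)^{1/2}$. We put $\mathrm{He}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. The letter $C$ denotes a sufficiently large absolute constant that may change between appearances.

## 2 Preliminaries: Robust MDPs and Sampling Designs

Rewards $r(s,a)\in[0,1]$ are known, $\gamma\in[1/2,1)$, and $\epsilon\in(0,H]$. The nominal model $P^o$ is unknown.

**Uncertainty set:** We take $\mathcal P=\otimes\mathcal P_{s,a}$, where $\mathcal P_{s,a}=\{P:D(P,P^o_{s,a})\le c_r\}$ and $D$ is one of the following.

1. *TV:* $D(P,P')=\frac12\|P-P'\|_1$, with $0\le c_r<1$.
2. *Chi-square:* $D(P,P')=\sum_s(P(s)-P'(s))^2/P'(s)$, with $c_r\ge0$.
3. *KL:* $D(P,P')=\sum_sP(s)\log(P(s)/P'(s))$, with $c_r>0$.

Members of the last two sets are supported inside the support of $P^o_{s,a}$. The case $c_r=0$ is a standard MDP. We put
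$$h=\frac1{1-\gamma(1-c_r)}\ \text{ for TV},\qquad h=H\ \text{ for chi-square}.$$
For TV we have $c_rh\le2$.

**Robust values:** The robust value of a policy is $V^\pi=\inf_{P\in\mathcal P}V_{\pi,P}$, where $V_{\pi,P}$ is its discounted value under $P$. Let $V^*=\sup_\pi V^\pi$ and $\sigma_{s,a}(V)=\min_{P\in\mathcal P_{s,a}}PV$. Then $V^*(s)=\max_aQ^*(s,a)$, where $Q^*(s,a)=r(s,a)+\gamma\sigma_{s,a}(V^*)$. For stationary $\pi$, the value $V^\pi$ is the unique solution of the same equation with the maximum replaced by an average under $\pi$ (Iyengar, 2005).

**Sampling design:** An *$N$-design* consists of an i.i.d. sequence with law $P^o_{s,a}$ and a random integer $N_{s,a}\ge N$ for each pair, all on one probability space. Nothing else is assumed about their joint law. The learner sees the first $N_{s,a}$ terms of each sequence. The design is *balanced* if every $N_{s,a}=N$.

## 3 Algorithm and Sample Complexity

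### 3.1 The REVI Algorithm

Let $\widehat P_{s,a}$ be the empirical distribution at $(s,a)$. Hats denote quantities of the RMDP centered at $\widehat P$. REVI starts from $Q_0=0$, iterates
$$Q_{k+1}(s,a)=r(s,a)+\gamma\,\widehat\sigma_{s,a}\big(\max_{a'}Q_k(\cdot,a')\big),$$
and returns a policy $\pi_K$ that is greedy for $Q_K$. Throughout, $K\ge H\log(8H^3/\epsilon)$, so
$$\|Q_K-\widehat Q^*\|\le\gamma^KH\le\epsilon/(8H^2).\tag{1}$$

### 3.2 Sample Complexity

Fix $\delta\in(0,1)$, and put $L=\log(4SAN/\delta)$ and $\eta=\sqrt{L/N}$. An algorithm *succeeds* if, for every RMDP and every $N$-design, its output $\pi$ satisfies $\|V^*-V^\pi\|\le\epsilon$ with probability at least $1-\delta$.

**Theorem 1 (TV and Chi-square Uncertainty Sets).** *Let*
$$N^\star=\frac{H^2h^3(1+c_rh)}{\epsilon^2}.$$

*(a) REVI succeeds if $N\ge CN^\star L$.*

*(b) Let $A\ge2$, $h\ge C$, $\epsilon\le H/C$ and $N\le\min\{N^\star,S/h\}/C$. For every algorithm that returns a stationary, possibly randomized, policy $\pi$, there are an RMDP and a balanced $N$-design on which $\|V^*-V^\pi\|>\epsilon$ with probability at least $0.45$.*

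*(c) For the chi-square set, including $c_r=0$, suppose in addition that $N\le S/(CH^2)$. Then (b) holds, with probability at least $0.05$, even for algorithms that return history-dependent policies.*

*Remark 1.* For $S\ge hN^\star$, the minimax rate per pair is $\widetilde\Theta(N^\star)$. For smaller $S$, a balanced design needs $\Omega(S^2A/h)$ samples in total. The rate $N^\star$ exceeds $(1+c_r)H^4/\epsilon^2$ by a factor $\Omega(H)$ for TV with $c_r\le1-\gamma$, and for chi-square at every radius. So the factor $S$ cannot be deleted from either original bound.

*Remark 2 (Values and policies).* For small $\epsilon$, Proposition 1 below estimates $V^*$ within $\epsilon$ from $\widetilde O(N^\star/h^2)$ samples per pair under any design. Finding a policy is thus harder than estimating the value by a factor $h^2$. Non-stationary policies save a horizon factor in approximate dynamic programming (Scherrer and Lesner, 2012), but part (c) shows that they do not help here.

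For smaller state spaces, we can still improve the original chi-square bound.

**Theorem 2 (Chi-square Uncertainty Set).** *Let $c_r\ge1$. REVI succeeds if $N\ge CN^{\rm c}L$, where*
$$N^{\rm c}=\frac{c_rH^4}{\epsilon^2}\min\Big\{H^2,\ 1+\frac{\epsilon\sqrt S}H\Big\}.$$

For the KL set and $\lambda_0>0$, define
$$\sigma^{\lambda_0}_{s,a}(V)=\sup_{\lambda\ge\lambda_0}\big\{-c_r\lambda-\lambda\log P^o_{s,a}e^{-V/\lambda}\big\}.$$
*Clipped REVI* uses $\widehat\sigma^{\lambda_0}$ in place of $\widehat\sigma$, with $\lambda_0=\epsilon/(4c_rH)$.

**Theorem 3 (KL Uncertainty Set).** *REVI succeeds if*
$$N\ge\frac{CH^6L}{\epsilon^2}\min\big\{Se^{16c_rH^2/\epsilon},\ e^{16c_rH^3/\epsilon}\big\}.$$
*Clipped REVI succeeds if $N\ge CH^6Le^{8c_rH^2/\epsilon}/\epsilon^2$.*

## 4 Can More Samples Hurt?

The design behind Theorem 1(b) is adversarial. We now show that REVI also suffers under a natural rule, applied to an ordinary simulator whose calls are independent.

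The *top-up design* first draws $N$ samples at every pair. It then finds the states that cannot be reached from a designated state $s_1$ along the observed transitions. At those states it raises each action's sample size to $N'=\lceil8N\log(8SA)\rceil$.

**Theorem 4 (Top-up Design).** *Let $c_r\ge1$, $A\ge C\log S$ and $\epsilon\le H/C$. Suppose that*

- *$c_rH^4/\epsilon^2\le N\le N^{\rm c}/C$, for the chi-square set, or*
- *$e^{c_rH^2/\epsilon}\le N\le\min\{S,\ e^{c_rH^3/(C\epsilon)}\}$, for the KL set.*

*Then there is an RMDP on which REVI with the top-up design has $V^*(s_1)-V^{\pi_K}(s_1)>\epsilon$ with probability at least $1/2$.*

Order $c_rH^4/\epsilon^2$ samples are needed even with independent pairs (Shi et al., 2023), so Theorem 2 is tight for REVI up to logarithms. For KL, take $c_r=1$, $\epsilon=H/C$, $H=\sqrt{\log S}$ and $A=\lceil C\log S\rceil$. For large $S$, REVI fails with $N=S$, while clipped REVI succeeds with $N=S^{o(1)}$.

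## 5 Sample Complexity Analysis

This section gives the constructions and the main intermediate results. Their proofs are in the appendix.

### 5.1 Upper bounds

Put $\mathcal E(V)=\max_{s,a}|\widehat\sigma_{s,a}(V)-\sigma_{s,a}(V)|$.

**Lemma 1.** *We have $\|\widehat Q^*-Q^*\|\le H\mathcal E(V^*)$. For every constant $k$,*
$$\|V^*-V^{\pi_K}\|\le2H\|\widehat Q^*-Q^*-k\|+\epsilon/4.\tag2$$
*Moreover,*
$$\|V^*-V^{\pi_K}\|\le H\mathcal E(V^*)+H\mathcal E(\widehat V^*)+\epsilon/4.\tag3$$

Inequality (2) can be controlled by concentration at the fixed vector $V^*$ alone. Inequality (3) saves a factor $H$ but involves the data-dependent vector $\widehat V^*$.

We treat TV and chi-square together as follows. For TV, let $\beta=\gamma(1-c_r)$ and let $\mathcal W(P)$ be the set of distributions $W$ with $(1-c_r)W\le P$. For chi-square, let $\beta=\gamma$ and let $\mathcal W(P)$ be the uncertainty set around $P$. In both cases $h=1/(1-\beta)$. Put $\rho_{s,a}(U)=\min_{W\in\mathcal W(P^o_{s,a})}WU$. Let $U^\pi$, $U^*$ and $Q_U^*$ solve the Bellman equations with $\beta\rho$ in place of $\gamma\sigma$. For chi-square these are just $V^\pi$, $V^*$ and $Q^*$.

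**Lemma 2.** *For TV and stationary $\pi$, we have $V^\pi=U^\pi+(H/h-1)\min U^\pi$. Likewise, $V^*-U^*$ and $Q^*-Q_U^*$ both equal the constant $(H/h-1)\min U^*$.*

**Proposition 1.** *For TV or chi-square, let $N\ge Ch^2(1+c_r)L$. Under any $N$-design, with probability at least $1-\delta$,*
$$\frac hH\|\widehat V^*-V^*\|\le\|\widehat Q_U^*-Q_U^*\|\le C\eta\sqrt{h^3(1+c_rh)}.$$

### 5.2 The lower bound for every algorithm

The hard RMDP is a circular ladder that the agent should climb. Each rung contains many states, and nearby rungs are statistically close. The design arranges the samples so that they display two separate copies of the ladder. In truth one copy is two rungs above the other, but the data do not reveal which. A third of the states must choose between the two copies, and the true dynamics return to such states at a constant rate.

**The RMDP.** Put $T=\lfloor h\rfloor$. For $x\in\mathbb Z_{6T}$, let $d(x)$ be its distance from $0$ on the cycle. Let $\zeta=C_1\epsilon/(Hh^2)$. The absolute constant $C_1$ is fixed in Lemma 4, and $C$ in Theorem 1(b) is large relative to it. Define
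$$\kappa_x=\begin{cases}2/h+\zeta d(x)&\text{for TV},\\3/h-\zeta d(x)&\text{for chi-square},\end{cases}\qquad\gamma(1-q_x)=1-\kappa_x.$$
Then $\kappa_x\in[2/h,3/h]$ and $q_x\in[1/h,6/h]$. For TV, put $p_x=q_x$ and note that $p_x\ge c_r$. For chi-square, let $p_x\in(0,q_x]$ solve $p+\sqrt{c_rp(1-p)}=q_x$.

There are $18TN$ ladder states, partitioned into rungs $R_x$ of size $3N$. From a state of $R_x$, each action *exits* to an absorbing state $\dagger$ with probability $p_x$. Otherwise, one of the actions $1,2$ moves *up* to a uniform state of $R_{x+1}$, and the other moves *down* to a uniform state of $R_{x-1}$. Further actions, and their samples, duplicate action 1.

For chi-square, the reward is 1 on the ladder and 0 at $\dagger$. For TV, it is 0 on the ladder and 1 at $\dagger$. The TV instance also has a state $s_0$ with reward 0. It moves to $\dagger$ with probability $c_r$, to a uniform state of $R_T$ with probability $1/(\gamma h)$, and to itself otherwise. All remaining states are isolated absorbing copies of $\dagger$.

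**The random instance.** Partition the ladder states uniformly at random into blocks $B_{i,x}$ of size $N$, for $i\in\{-1,0,1\}$ and $x\in\mathbb Z_{6T}$. Give each state two *target blocks*:

- a state of $B_{0,x}$ has targets $B_{-1,x}$ and $B_{1,x}$;
- a state of $B_{i,x}$ with $i\ne0$ has targets $B_{i,x-1}$ and $B_{i,x+1}$.

At each state, match the targets to actions $1,2$ by an independent fair coin. Call the blocks and matchings the *layout*. Now draw an independent uniform sign $w\in\{-1,1\}$, and form the rungs by the rule
$$B_{i,x}\subset R_{x+iw}.$$
For either sign, the two targets of a state lie in the two rungs next to its own. Let each action move to the rung that contains its target. This defines $P^o$.

**The design.** Lemma 3 provides distributions $\nu_x,\nu_x^{+1},\nu_x^{-1}$ on $\{0,1\}^N$ with
$$\mathrm{Ber}(p_{x\pm1})^{\otimes N}=0.9\,\nu_x+0.1\,\nu_x^{\pm1}.\tag4$$
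Toss one *global coin* with heads probability $0.9$. For each $s\in B_{i,x}$ and $a\in\{1,2\}$, use fresh randomness to do the following.

1. Draw $Y\in\{0,1\}^N$. If $i=0$, use $\mathrm{Ber}(p_x)^{\otimes N}$. Otherwise use $\nu_x$ on heads and $\nu_x^{iw}$ on tails.
2. Draw $N$ independent uniform elements of $\{1,\dots,3N\}$. Map their distinct values into the target block of $(s,a)$ by a uniformly random injection, obtaining $Z_1,\dots,Z_N$.
3. Let the $j$th sample be $\dagger$ if $Y_j=1$, and $Z_j$ otherwise.

At $s_0$, draw the outcomes "$\dagger$", "itself" and "ladder" i.i.d. with their correct probabilities. Fill in the ladder outcomes by step 2 with target $B_{0,T}$. Absorbing states have deterministic samples.

**Lemma 3.** *The decomposition (4) exists. Conditionally on $P^o$, the samples form a balanced $N$-design.*

Given a policy, start it at a uniform state of $R_T$ and suppress all exits. Let $X_u$ be its rung at time $u$. Let $\Lambda=2T-X_T$, which is twice the number of downward moves in the first $T$ steps.

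**Lemma 4.** *Fix an instance. For a suitable $C_1$, every stationary policy with $\mathbb E\Lambda\ge T/20$ has $\|V^*-V^\pi\|>\epsilon$. For chi-square, this also holds for history-dependent policies.*

**Lemma 5.** *For every layout and every stationary policy, $\mathbb E\Lambda\ge T/20$ for at least one value of $w$.*

### 5.3 The lower bound for the top-up design

For chi-square or KL, let
$$\psi(p)=\max\{q:D(\mathrm{Ber}(q),\mathrm{Ber}(p))\le c_r\}.$$
This is the largest probability that the uncertainty set can give to an event of nominal probability $p$. Put
$$\psi_0=\psi(1/N),\qquad\mu=\min\Big\{\frac13,\frac{S-2}{8N}\Big\},\qquad\theta=\frac12\min\{1,\sqrt{c_r\mu}\}.$$

**Proposition 2.** *Let $c_r\ge1$, $N\ge2$, $S\ge4$, $A\ge C\log S$ and $\epsilon<H/600$. If $\psi_0H^2\le2\epsilon$ and $\theta\psi_0H^3>600\epsilon$, then the conclusion of Theorem 4 holds.*

The instance is a hub with many identical leaves, each carrying a small risk. The leaves seen from the hub look safe, while the extra samples reveal the risk at the others. At those other leaves, REVI pays to return to the hub, and the worst-case model makes it pay repeatedly.

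## 6 Conclusion and Future Work

The covering argument of Panaganti and Kalathil (2022) tolerates arbitrary dependence across state-action pairs. We showed that this tolerance has a price for every algorithm, and we determined the price on large state spaces for TV and chi-square sets.

Two questions remain. For $S<hN^\star$, our lower bound for general algorithms does not match our upper bounds. Also, the design in Theorem 1(b) is tailored to the instance, and we do not claim that lower bound for milder forms of dependence such as common random numbers. It would be useful to know the weakest condition on the design that restores the rates for independent pairs.

## References

- Agarwal, A., Kakade, S., and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
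- Blum, A. and Spencer, J. (1995). Coloring random and semi-random $k$-colorable graphs. *Journal of Algorithms*.
- Duchi, J. and Namkoong, H. (2021). Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*.
- Iyengar, G. (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- Karabag, M. O. and Topcu, U. (2023). On the sample complexity of vanilla model-based offline reinforcement learning with dependent samples. arXiv:2303.04268.
- Li, G., Wei, Y., Chi, Y., and Chen, Y. (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900.
- Madhow, S., Qiao, D., Yin, M., and Wang, Y.-X. (2023). Offline policy evaluation for reinforcement learning with adaptively collected data. arXiv:2306.14063.
- Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
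- Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*.
- Panaganti, K. and Kalathil, D. (2022). Sample complexity of robust reinforcement learning with a generative model. *AISTATS*.
- Qi, Q., Lyu, J., Chan, K.-S., Bai, E.-W., and Yang, T. (2023). Stochastic constrained DRO with a complexity independent of sample size. *TMLR*.
- Scherrer, B. and Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*.
- Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M., and Chi, Y. (2023; revised 2025). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.
- Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
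- Singh, S. and Yee, R. (1994). An upper bound on the loss from approximate optimal-value functions. *Machine Learning*.
- Wang, Y., Deng, Z., Bastian, N. D., and Zou, S. (2026). Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.
- Zurek, M. and Chen, Y. (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

# Appendix

## A Useful Technical Results

**Lemma 6 (Dual formulas; Iyengar, 2005; Shi et al., 2023; Duchi and Namkoong, 2021).** *Let $P$ be the center of the uncertainty set, and let $g_\alpha=(\alpha-V)_+$ for $\alpha\in\mathbb R$. Then*
$$\begin{aligned}
\text{TV:}\quad&(1-c_r)\rho(V)=\sup_\alpha\{(1-c_r)\alpha-Pg_\alpha\},\\
\text{chi-square:}\quad&\sigma(V)=\sup_\alpha\{\alpha-Pg_\alpha-\sqrt{c_r}\,\mathrm{sd}_P(g_\alpha)\}=\sup_\alpha\{\alpha-\sqrt{1+c_r}\,\|g_\alpha\|_P\},\\
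\text{KL:}\quad&\sigma(V)=\sup_{\lambda>0}\{-c_r\lambda-\lambda\log Pe^{-V/\lambda}\}.
\end{aligned}$$

**Lemma 7 (Concentration).** *Fix a vector $U$ with $\max U-\min U\le M$. Under any $N$-design, the following hold with probability at least $1-\delta$, for every pair and every $\alpha\in\mathbb R$. Here $P=P^o_{s,a}$, $\widehat P=\widehat P_{s,a}$ and $g=(\alpha-U)_+$.*

1. $|(\widehat P-P)g|\le C\eta\,\mathrm{sd}_P(U)+CM\eta^2$.
2. $|\mathrm{sd}_{\widehat P}(g)-\mathrm{sd}_P(g)|\le CM\eta$.
3. $|\widehat P(U\le\alpha)-P(U\le\alpha)|\le C\eta$.
4. $\mathrm{He}(\widehat P,P)\le C\sqrt S\,\eta$.

*Proof.* We use Maurer and Pontil (2009, Theorem 10). For $n\ge2$ i.i.d. variables in $[0,M]$, with probability at least $1-\delta'$, the square root of the unbiased sample variance is within $M\sqrt{2\log(2/\delta')/(n-1)}$ of the standard deviation. Replacing it by $\mathrm{sd}_{\widehat P}$ adds $O(M/n)$. For $n=1$ all claims are trivial.

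Fix a pair and a sample size $n\ge N$. Outside $[\min U,\max U]$, moving $\alpha$ changes $g$ only by a constant. Inside, rounding $\alpha$ to a grid of $n+1$ points changes $g$ by at most $M/n$. On the grid, apply the result above for item 2, and Bernstein's inequality with $\mathrm{sd}_P(g)\le\mathrm{sd}_P(U)$ for item 1.

For item 3, apply Hoeffding's inequality to the at most $S$ nonempty events $\{U\le\alpha\}$. For item 4, apply Bernstein's inequality to each coordinate, and note that $|\widehat p-p|\le C(\eta\sqrt p+\eta^2)$ implies $|\sqrt{\widehat p}-\sqrt p|\le C\eta$.

Give each application failure probability $\delta/(CS^2An^3)$, and sum over pairs and over $n\ge N$. Since $\log(4SAn/\delta)/n$ decreases in $n$, all bounds hold with $\eta$. ∎

## B Proof of the Theorems

### B.1 Proof of Theorem 1(a)

**Proof of Lemma 1.** The maps $\sigma$ and $\widehat\sigma$ are monotone and commute with adding constants, so they are 1-Lipschitz. Hence $\|\widehat Q^*-Q^*\|\le\gamma\|\widehat Q^*-Q^*\|+\mathcal E(V^*)$, which is the first claim.

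Suppose that $r(s,\pi(s))+\gamma\sigma_{s,\pi(s)}(V)\ge V(s)-\tau$ for all $s$. Iterating the Bellman operator of $\pi$ then gives $V^\pi\ge V-H\tau$. By (1), $\widehat Q^*(s,\pi_K(s))\ge\widehat V^*(s)-\epsilon/(4H^2)$. For (2), take $V=V^*$ and $\tau=2\|\widehat Q^*-Q^*-k\|+\epsilon/(4H^2)$. For (3), take $V=\widehat V^*$ and $\tau=\mathcal E(\widehat V^*)+\epsilon/(4H^2)$, and use the first claim. ∎

**Proof of Lemma 2.** The TV ball around $P$ consists of the distributions $(1-c_r)W+c_rP'$ with $W\in\mathcal W(P)$ and $P'$ arbitrary. So, for any constant $k$,
$$\gamma\sigma(U+k)=\beta\rho(U)+\gamma c_r\min U+\gamma k.$$
This equals $\beta\rho(U)+k$ when $k=\gamma c_rH\min U$. Since $\gamma c_rH=H/h-1$, the claims follow from uniqueness of fixed points. ∎

**Proof of Proposition 1.** The first inequality follows from Lemma 2. For the second, write $U=U^*\in[0,h]^S$. Lemmas 6 and 7 give
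$$\beta|\widehat\rho_{s,a}(U)-\rho_{s,a}(U)|\le b_{s,a}:=C\eta\big(\mathrm{sd}_{\widehat P_{s,a}}(U)+h\sqrt{c_r}+h\eta\big).$$
Here we used item 2 with $\alpha=\max U$ to replace $\mathrm{sd}_P$ by $\mathrm{sd}_{\widehat P}$. The assumption on $N$ gives $h\eta\le1$ and $b_{s,a}\le1$.

Every $W\in\mathcal W(\widehat P)$ has $\mathrm{He}(W,\widehat P)^2\le2c_r$, because $\mathrm{He}^2$ is at most twice the TV distance and at most the chi-square divergence. By the triangle inequality,
$$\mathrm{sd}_{\widehat P}(U)\le\big\|(U-WU)\sqrt{\widehat P}\big\|_2\le\mathrm{sd}_W(U)+h\sqrt{2c_r}.$$
Therefore
$$b_{s,a}\le C\eta\big(\mathrm{sd}_W(U)+h\sqrt{c_r}+1\big)\quad\text{for all }W\in\mathcal W(\widehat P_{s,a}).\tag5$$

Let $e=\widehat U^*-U$. We bound $e$ and $-e$ using two stochastic matrices $W$, chosen row by row.

- For $e$, take an action optimal for $\widehat U^*$ and a row attaining $\widehat\rho(U)$. Then $\widehat U^*\le r+\beta W\widehat U^*$ and $r+\beta WU\le U+b$. So $e\le\beta We+b$ and $WU\le U+2$. Put $G=h-U$.
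- For $-e$, take an action optimal for $U$ and a row attaining $\widehat\rho(\widehat U^*)$. Then $\widehat U^*\ge r+\beta W\widehat U^*$ and $U\le r+\beta WU+b$. So $-e\le\beta W(-e)+b$ and $WU\ge U-2$. Put $G=U$.

In both cases $0\le G\le h$ and $WG\ge G-2$, so $(WG)^2\ge G^2-4h$. It follows that
$$\mathrm{sd}_W(U)^2=WG^2-(WG)^2\le\beta WG^2-G^2+5h.$$
The matrix $(I-\beta W)^{-1}$ is nonnegative with row sums $h$. Hence $(I-\beta W)^{-1}\mathrm{sd}_W(U)^2\le5h^2$, and Jensen's inequality gives $(I-\beta W)^{-1}\mathrm{sd}_W(U)\le\sqrt{5h^3}$. With (5), this yields $\|e\|\le C\eta\sqrt{h^3(1+c_rh)}$. Finally, $\|\widehat Q_U^*-Q_U^*\|\le\|e\|+\max b$, and $\max b\le C\eta h(1+\sqrt{c_r})$. ∎

**Proof of Theorem 1(a).** Since $\epsilon\le H$, Proposition 1 applies. By Lemma 2, $\widehat Q^*-Q^*$ differs from $\widehat Q_U^*-Q_U^*$ by a constant. So (2) gives
$$\|V^*-V^{\pi_K}\|\le CH\eta\sqrt{h^3(1+c_rh)}+\epsilon/4\le\epsilon.\qquad∎$$

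### B.2 Proof of Theorem 1(b) and 1(c)

**Proof of Lemma 3.** Let $c'=0$ for TV and $c'=c_r$ for chi-square, so that $1+c_rh\le3(1+c'h)$. Write $p=\sin^2\phi$ and $q=p+\sqrt{c'p(1-p)}$. In the relevant range, $p\le1/4$ and $q\ge1/h$. Since $(\sqrt p+\sqrt{c'})^2\ge\max\{q,c'\}$,
$$\frac{dq}{d\phi}=\sin2\phi+\sqrt{c'}\cos2\phi\ge\frac{\sqrt p+\sqrt{c'}}2\ge\sqrt{\frac{1+c_rh}{24h}}.$$
Also $|q_{x+1}-q_{x-1}|\le4\zeta$. The corresponding angles therefore differ by some $\omega\le20C_1/\sqrt{N^\star}$.

The two product laws in (4) have Hellinger affinity $\cos^N\omega$. Their TV distance is thus at most $\sqrt{1-\cos^{2N}\omega}\le\sqrt N\omega\le0.1$. Take $\nu_x$ proportional to their pointwise minimum. This gives (4).

For fixed $w$, layouts correspond bijectively to triples consisting of a partition into rungs, a choice of the upward action at each state, and a division of each rung into three labelled blocks. Condition on $w$ and on the first two components, which determine $P^o$. The divisions are then uniform and independent across rungs.

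Fix a ladder pair $(s,a)$, and let $R$ be the rung it moves to. The label $i$ of its target block depends only on the division of the rung containing $s$, which is not $R$. So the target is a uniformly random $N$-subset of $R$, and the injection in step 2 is a uniformly random injection into $R$. Since $|R|=3N$, the variables $Z_1,\dots,Z_N$ are i.i.d. uniform on $R$.

Given the layout and $w$, (4) shows that $Y$ has the correct Bernoulli product law for the rung of $s$, independently of $Z$. So the samples at $(s,a)$ are i.i.d. from $P^o_{s,a}$. The same argument applies at $s_0$. Extending each sequence by independent draws completes the design. ∎

**Proof of Lemma 4.** Define
$$J(\pi)=\mathbb E\sum_{t\ge0}\Pi_t,\qquad\Pi_t=\prod_{u<t}(1-\kappa_{X_u}).$$
Let $\pi^+$ move up from $R_x$ for $0\le x<3T$, and down otherwise. Its rung sequence $X^+$ is deterministic. We first relate $J$ to robust values.

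*Chi-square.* Raising each exit probability from $p_x$ to $q_x$, and scaling the other probabilities proportionally, gives a model in $\mathcal P$. So the average of $V^\pi$ over $R_T$ is at most $J(\pi)$ for every policy. Under this model, the value of $\pi^+$ is constant on rungs. Since $q_x$ is the largest feasible exit probability, this value solves the robust Bellman equation. Hence equality holds for $\pi^+$.

*TV.* We have $U^\pi\le h=U^\pi(\dagger)$, so the minimum defining $\rho$ removes mass $c_r$ from $\dagger$. For $s\in R_x$, this gives
$$h-U^\pi(s)=1+(1-\kappa_x)\,\mathbb E[h-U^\pi(s')],$$
where $s'$ is the next state with exits suppressed. Thus $U^\pi\ge h/2$ on the ladder, and its average over $R_T$ is $h-J(\pi)$. The equation at $s_0$ gives $U^\pi(s_0)=(h-J(\pi))/2\le h/2$. So $s_0$ minimizes $U^\pi$, and Lemma 2 gives
$$V^\pi(s_0)=\frac H{2h}\big(h-J(\pi)\big).$$

*Comparison with $\pi^+$.* On every path, $d(X_u)\le\min\{T+u,3T\}$, and $d(X_u)$ has the parity of $T+u$. Hence $d(X_u)\le d(X_u^+)$ for all $u$. So $\Pi_t\ge\Pi_t^+$ for TV and $\Pi_t\le\Pi_t^+$ for chi-square. In both cases,
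$$\|V^*-V^\pi\|\ge\frac H{2h}\,\mathbb E\sum_t|\Pi_t-\Pi_t^+|.$$
For $T\le u<2T$, we have $d(X_u)\le d(X_u^+)-\Lambda$. For $2T\le t<3T$, the logarithms of the two products therefore differ by at least $T\zeta\Lambda$. Both products are at least $(1-3/h)^{3h}\ge e^{-10}$. Thus
$$\|V^*-V^\pi\|\ge\frac H{2h}e^{-10}T^2\zeta\,\mathbb E\Lambda\ge\frac{e^{-10}}{40}\Big(\frac Th\Big)^3C_1\epsilon.$$
This exceeds $\epsilon$ for a large absolute constant $C_1$. ∎

**Proof of Lemma 5.** The walk enters each rung at a uniform state, so $X$ is a Markov chain. Let $\xi_x^w$ be its probability of moving down from $x$. The block $B_{0,x}$ forms a third of $R_x$ for both signs, and changing the sign exchanges up and down at each of its states. Hence
$$\xi_x^{+1}+\xi_x^{-1}\ge1/3.$$
Let $\ell=\lfloor T/2\rfloor$ and $I=\{T,\dots,T+\ell-1\}$. Choose $w$ with $\sum_{x\in I}\xi_x^w\ge\ell/6$.

Draw in advance the move made at the first visit to each $x\in I$, and let $F$ count the downward ones. If $X_T\ge T+\ell$, all these moves have been made by time $T$, so $\Lambda\ge2F$. Otherwise $\Lambda>T-\ell\ge\ell\ge F$. Hence $\mathbb E\Lambda\ge\mathbb EF\ge\ell/6\ge T/20$. ∎

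**Proof of Theorem 1(b).** The rewards do not depend on the layout or on $w$. Given the layout and heads, the samples are independent of $w$, and so is the algorithm's output. By Lemmas 4 and 5, that output is not $\epsilon$-optimal for at least one of the two equally likely signs. The overall failure probability is therefore at least $0.45$. Some value of $P^o$ has conditional failure probability at least $0.45$, and Lemma 3 supplies its design. ∎

**Proof of Theorem 1(c).** Use $T$ copies $B^j_{i,x}$ of the block system, with targets inside each copy and independent signs $w_1,\dots,w_T$. Put $B^j_{i,x}\subset R_{x+iw_j}$. Rungs now have $3NT$ states, so replace $3N$ by $3NT$ in step 2. Keep one global coin. This uses $18T^2N$ ladder states, and the proofs of Lemmas 3 and 4 are unchanged.

Condition on the layout, on heads, and on the output policy. The signs remain independent and uniform. Generate the state at time $u$ by drawing $j$, $i$ and a position in $B^j_{i,X_u-iw_j}$ uniformly. With probability at least $(1-u/T)/3$, we get $i=0$ and a copy $j$ that has not been visited before. In that case the history, including the current state, is independent of $w_j$, so the move is downward with probability $1/2$.

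Summing over $u<T$ gives $\mathbb E\Lambda\ge T/6$ on average over the signs. Since $\Lambda\le2T$, the signs satisfy the hypothesis of Lemma 4 with probability at least $(1/6-1/20)/2$. Multiplying by $0.9$ gives more than $0.05$, and we conclude as in part (b). ∎

### B.3 Proof of Theorem 2

If the minimum in $N^{\rm c}$ equals $H^2$, use Theorem 1(a). Otherwise, apply Lemma 7 to $V^*$ and note that $\eta\le1$. Since $\|g\|_P^2=(Pg)^2+\mathrm{sd}_P(g)^2$, items 1 and 2 give
$$\big|\|g\|_{\widehat P}-\|g\|_P\big|\le CH\eta\quad\text{for all }g=(\alpha-V^*)_+.\tag6$$
By Lemmas 6 and 1, $\mathcal E(V^*)\le C\sqrt{c_r}H\eta$ and $\|\widehat V^*-V^*\|\le\Delta:=C\sqrt{c_r}H^2\eta$.

Fix $\alpha$, and put $f=(\alpha-\widehat V^*)_+$ and $g=(\alpha-\Delta-V^*)_+$. Then $g\le f\le g+2\Delta$, so $0\le f^2-g^2\le4\Delta f$. By (6) and the Cauchy–Schwarz inequality,
$$\begin{aligned}
|(\widehat P-P)f^2|&\le|(\widehat P-P)g^2|+4\Delta\sum_{s'}|\widehat P(s')-P(s')|f(s')\\
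&\le\big(CH\eta+4\Delta\,\mathrm{He}(\widehat P,P)\big)\big(\|f\|_{\widehat P}+\|f\|_P\big).
\end{aligned}$$
Thus $\big|\|f\|_{\widehat P}-\|f\|_P\big|\le C\eta(H+\Delta\sqrt S)$, and Lemma 6 gives $\mathcal E(\widehat V^*)\le C\sqrt{c_r}\,\eta(H+\Delta\sqrt S)$. By (3),
$$\|V^*-V^{\pi_K}\|\le C\sqrt{c_r}H^2\eta+Cc_rH^3\sqrt S\,\eta^2+\epsilon/4\le\epsilon.\qquad∎$$

### B.4 Proof of Theorem 3

The function $\lambda\mapsto-\lambda\log Pe^{-V/\lambda}$ is nondecreasing and takes values in $[\min V,\max V]$. So for every $\lambda_0>0$,
$$0\le\sigma(V)-\sigma^{\lambda_0}(V)\le c_r\lambda_0,\qquad\min V\le\sigma^{\lambda_0}(V)+c_r\lambda_0\le\max V.\tag7$$

Suppose that $\max V-\min V\le H$, and let $m(V)=\max_{s,a,\alpha}|(\widehat P_{s,a}-P^o_{s,a})(V\le\alpha)|$. The vector $f=e^{-(V-\min V)/\lambda}$ is a monotone function of $V$ with values in $[e^{-H/\lambda},1]$. Hence $|(\widehat P-P)f|\le(H/\lambda)m(V)$ and $\lambda|\log\widehat Pf-\log Pf|\le He^{H/\lambda}m(V)$. Therefore
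$$|\widehat\sigma^{\lambda_0}(V)-\sigma^{\lambda_0}(V)|\le He^{H/\lambda_0}m(V),\qquad\mathcal E(V)\le c_r\lambda_0+He^{H/\lambda_0}m(V).\tag8$$
Lemma 7 gives $m(V)\le C\eta$ for one fixed $V$. Since TV distance is at most $\mathrm{He}$, it also gives $m(V)\le C\sqrt S\eta$ for all $V$.

*REVI.* Using (3) and (8) with $\lambda_0=\epsilon/(8c_rH)$, the loss is at most $\epsilon/2+CH^2e^{8c_rH^2/\epsilon}\sqrt S\eta$. Using (2) and (8) with $\lambda_0=\epsilon/(8c_rH^2)$, it is at most $\epsilon/2+CH^3e^{8c_rH^3/\epsilon}\eta$. The assumption on $N$ makes one of these at most $\epsilon$.

*Clipped REVI.* Now $\lambda_0=\epsilon/(4c_rH)$. The map $\sigma^{\lambda_0}$ is monotone and commutes with adding constants. By (7), clipped value functions have range at most $H$ and norm at most $H$. So (1) and Lemma 1 hold for the clipped problem. By (2) and (8), the output loses at most $\epsilon/4+CH^3e^{4c_rH^2/\epsilon}\eta\le3\epsilon/4$ in that problem. By (7), the clipped value of each stationary policy lies in $[V^\pi-\epsilon/4,V^\pi]$. The true loss is therefore at most $\epsilon$. ∎

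### B.5 Proof of Theorem 4

The function $\psi$ is continuous and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$. It is concave because $D$ is jointly convex. In particular, $\psi(2p)\le2\psi(p)$.

**Proof of Proposition 2.** The assumptions imply $H>600$ and $\psi_0H<1$. Let $\psi_-=\psi(1/(2N))\in[\psi_0/2,\psi_0]$, and choose $p_1$ with $\psi(2p_1)=\psi_-H/4$. Since $\psi(2/N)\le4\psi_-$, we have $p_1>1/N$. Also $\psi_1:=\psi(p_1)\ge\psi_0H/16$.

*The RMDP.* There are a hub $s_1$, an absorbing state $\dagger$, and $n=S-2$ leaves. The reward is 0 at $\dagger$ and 1 elsewhere.

- At the hub, action 1 moves to a uniform leaf with probability $\mu$ and otherwise stays. All other actions move to $\dagger$.
- At a leaf, action 1 (*return*) moves to $\dagger$ with probability $p_1$ and otherwise to the hub.
- Every other action at a leaf (*stay*) moves to $\dagger$ with probability $1/N$ and otherwise remains at the leaf.

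Call a leaf *seen* if it occurs among the hub's samples. Exactly the unseen leaves are topped up. With probability at least $1/2$, the following three events all hold.

1. At most $n/2$ leaves are seen. This fails with probability at most $1/4$, by Markov's inequality.
2. Every leaf has a stay action whose first $N$ samples avoid $\dagger$. This fails with probability at most $n(3/4)^{A-1}\le1/8$.
3. Among the first $N'$ samples, every stay action reaches $\dagger$ with frequency at least $1/(2N)$, and every return action with frequency at most $2p_1$. This fails with probability at most $SAe^{-N'/(8N)}\le1/8$, by Chernoff's bounds.

*The learned policy.* The empirical uncertainty sets preserve supports, so $\widehat V^*=H$ at the hub and at every seen leaf. In particular, $\pi_K$ takes action 1 at the hub. At an unseen leaf, the return action shows that the empirical value $v$ satisfies $v\ge H-\gamma\psi_-H^2/4\ge3H/4$. Each stay action there falls short of $v$ by at least
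$$v-1-\gamma(1-\psi_-)v=\frac{v-H}H+\gamma\psi_-v\ge\frac{\gamma\psi_-H}2\ge\frac{\psi_0H}8>\frac\epsilon{4H^2}.$$
By (1), $\pi_K$ returns at every unseen leaf.

*Its robust value.* Let the hub move to a uniform unseen leaf with probability $\theta$, and stay otherwise. The unseen leaves have nominal mass at least $\mu/2$. So this row has chi-square divergence at most
$$\frac\mu{1-\mu}+\frac{2\theta^2}\mu\le\frac12+\frac{c_r}2\le c_r.$$
Its KL divergence is no larger. Let each return action reach $\dagger$ with probability $\psi_1$. Under this model $P\in\mathcal P$, the deficit $y=H-V_{\pi_K,P}(s_1)$ satisfies
$$y=\gamma(1-\theta)y+\gamma^2\theta\big(\psi_1H+(1-\psi_1)y\big).$$
Hence
$$y\ge\frac{\gamma^2\theta\psi_1H}{2/H+\theta\psi_1}\ge\frac1{12}\min\{H,\theta\psi_1H^2\}\ge\frac1{200}\min\{H,\theta\psi_0H^3\}>3\epsilon.$$
On the other hand, staying at every leaf gives
$$V^*(s_1)\ge\frac1{1-\gamma+\gamma\psi_0}\ge H-\psi_0H^2\ge H-2\epsilon.$$
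So $V^*(s_1)-V^{\pi_K}(s_1)\ge y-2\epsilon>\epsilon$. ∎

**Proof of Theorem 4.** In both cases the stated range forces $N$ and $S$ to be large. We check the last two hypotheses of Proposition 2.

For chi-square, $\frac12\sqrt{c_r/N}\le\psi_0\le2\sqrt{c_r/N}$, so $\psi_0H^2\le2\epsilon$. The range also forces $\epsilon\sqrt S/H\ge1$, so $N^{\rm c}\le2\min\{c_rH^6/\epsilon^2,\ c_rH^3\sqrt S/\epsilon\}$. Since $\theta\ge\frac18\min\{1,\sqrt{c_rS/N}\}$,
$$\theta\psi_0H^3\ge\frac1{16}\min\Big\{H^3\sqrt{\frac{c_r}N},\ \frac{c_rH^3\sqrt S}N\Big\}>600\epsilon.$$

For KL and $q\ge p$, we have $q\log(1/p)-\log2\le D(\mathrm{Ber}(q),\mathrm{Ber}(p))\le q\log(1/p)$. Hence $c_r/\log N\le\psi_0\le2c_r/\log N$, and again $\psi_0H^2\le2\epsilon$. Since $N\le S$, we have $\theta\ge1/8$. Thus $\theta\psi_0H^3\ge c_rH^3/(8\log N)>600\epsilon$. ∎
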